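# Unavoidable Exploration in Linear Bandits and the Dimension of the Action Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Banerjee, Ghosh, Ray Chowdhury and Gopalan (2023) showed that on locally ellipsoidal action sets, $O(\sqrt n)$ regret makes the minimum eigenvalue of the expected design matrix grow as $\Omega(\sqrt n)$. We determine the unavoidable growth for every compact action set, in every direction. Our upper and lower bounds differ by at most a factor $O(\log\log n)$, and an example shows that this factor is needed.

We then find how much exploration a set of given size can force. If the action set in $\mathbb R^d$ has Hausdorff dimension $D\le d-1$, the growth exponent is at most $D/(D+d-1)$ at almost every parameter. For each $D$, some action set forces this exponent at every parameter. We also show that, at almost every parameter, the rate $\sqrt n$ cannot be exceeded and requires nondegenerate curvature. On continuously differentiable convex surfaces the rate can be arbitrarily close to $\log n$. As an application, we find the separation needed to cluster LinUCB agents on any action set, up to logarithmic factors.

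## 1 INTRODUCTION

A linear bandit algorithm that minimises regret also collects data, and the quality of those data is measured by the design matrix $V_n=\sum_{t\le n}A_tA_t^\top$. If low regret by itself makes $\lambda_{\min}(V_n)$ large, then the unknown parameter can be estimated without a separate experiment. Whether this happens depends on the action set.

Two cases are understood. With finitely many arms, Lattimore and Szepesvári (2017) proved that consistent policies have $\lambda_{\min}(\mathbb EV_n)=\Omega(\log n)$. The closest work to ours is that of Banerjee et al. (2023), who proved the rate $\Omega(\sqrt n)$ for surfaces with a locally constant Hessian. For more general curved surfaces they obtained $\Omega(n^s)$, with an exponent $s\in(0,1/2]$ that depends on how well an ellipsoid approximates the surface. This leaves open the true exponent, and which property of a "rich" action set produces it.

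We answer both questions. Theorem 1 shows that the unavoidable exploration is determined by the near-optimal caps of the convex hull of the action set. Theorem 4 shows that the largest exponent a set of Hausdorff dimension $D\le d-1$ can force on a non-null set of parameters is exactly

$$\frac{D}{D+d-1}.$$

Finite sets and ellipsoids are the two endpoints of this formula. Theorem 5 characterises the rate $\sqrt n$ at almost every parameter, and shows that smoothness alone gives almost nothing beyond $\log n$. We finish with consequences for estimation and clustering.

**Related work.** Later work proves eigenvalue growth for particular algorithms. On the ball or sphere, see Fan et al. (2025) and Güçlü et al. (2026). On smooth, strongly convex bodies, see Abeille et al. (2025) and Ben Yahmed et al. (2026). We are not aware of an earlier characterisation for arbitrary action sets, or of an earlier link with their dimension.

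Our lower bound uses the standard change of measure (Kaufmann et al., 2016), as do Lattimore and Szepesvári (2017) and Banerjee et al. (2023). Our matching policy combines barycentric spanners (Awerbuch and Kleinberg, 2008), the test-and-recover structure of Lattimore and Szepesvári (2017), and a doubly exponential grid of the kind used in batched bandits (Perchet et al., 2016). The proof of the dimension bound adapts the cap-covering method of Ewald et al. (1970) and Bárány and Larman (1988).

**Notation.** The Euclidean norm is $\|\cdot\|$, and $\|u\|_G^2=u^\top Gu$. The relations $\lesssim$ and $\asymp$ hold for large $n$ or small $\epsilon$, with constants that may depend on the action set, the parameter and the regret constant $c$ below. They hide no logarithms. The constants $c_d$ and $C_d$ depend only on $d$.

**Problem setting.** Let $d\ge2$, and let $\mathcal X$ be a compact subset of the unit ball that spans $\mathbb R^d$. In round $t$ a policy picks $A_t\in\mathcal X$ and observes $\langle A_t,\theta\rangle$ plus independent standard Gaussian noise. Put

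$$K=\operatorname{conv}\mathcal X,\qquad \sigma(\theta)=\max_{x\in\mathcal X}\langle x,\theta\rangle,\qquad \Delta_\theta(x)=\sigma(\theta)-\langle x,\theta\rangle,$$

and fix an optimal arm $x^*=x^*(\theta)\in\mathcal X$. The regret and the expected design matrix are

$$R_n(\theta)=\mathbb E_\theta\sum_{t\le n}\Delta_\theta(A_t),\qquad \bar G_n(\theta)=\mathbb E_\theta V_n .$$

With $\|\theta\|_{\mathcal X}=\max_{x\in\mathcal X}|\langle x,\theta\rangle|$, let

$$\Theta=\{\|\theta\|_{\mathcal X}\le1\},\qquad \Theta_0=\{0<\|\theta\|_{\mathcal X}\le1/33\}.$$

We study parameters in $\Theta_0$, which leaves room to perturb them inside $\Theta$. Let $\Pi_n(c)$ be the class of policies with $\sup_{\Theta}R_n\le c\sqrt n$.

## 2 MAIN RESULT

The following quantities replace the Hessian of the action surface.

**Definition (Caps).** For $\epsilon>0$, let $\operatorname{Cap}_\theta(\epsilon)=\{x\in K:\Delta_\theta(x)\le\epsilon\}$, and set

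$$\phi_\theta(u,\epsilon)=\frac1\epsilon\max_{x\in\operatorname{Cap}_\theta(\epsilon)}|\langle x,u\rangle|,\qquad \psi_\theta(\epsilon)=\min_{\|u\|=1}\phi_\theta(u,\epsilon).$$

The tangential width of the cap is

$$w_\theta(\epsilon)=\min_{u\perp\theta,\ \|u\|=1}\ \max_{x,y\in\operatorname{Cap}_\theta(\epsilon)}\langle x-y,u\rangle .$$

Caps are cut from the convex hull, so they also reflect arms whose gaps exceed $\epsilon$.

**Theorem 1.** *Let $\theta\in\Theta_0$.*

*(a) Suppose a policy has $\sup_\Theta R_n\le R$, where $R\ge\sqrt n$. Then for all $u\in\mathbb R^d$ and all $\epsilon\in[12R/n,\,1/9]$,*

$$u^\top\bar G_n(\theta)u\ \ge\ \frac1{64}\,\phi_\theta(u,\epsilon)^2\log\frac{n\epsilon}{4R}.$$

*(b) For every $n\ge8$, some policy in $\Pi_n(c_d)$ satisfies, for all $u\in\mathbb R^d$ simultaneously,*

$$u^\top\bar G_n(\theta)u\ \le\ C_d\int_{1/\sqrt n}^{1}\phi_\theta(u,\epsilon)^2\,\frac{d\epsilon}{\epsilon}.$$

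The next result gives the order of the largest possible gap between the two bounds.

**Proposition 2.** *Fix $c\ge1$ and let $n\ge(108c)^2$. Let $L_n(u)$ be the supremum over $\epsilon$ of the lower bound in Theorem 1(a), with $R=c\sqrt n$.*

*(a) The integral in Theorem 1(b) is at most $64(\log\log n+72c^2+9)L_n(u)$.*

*(b) For every sufficiently large $n$, there are a finite set $\mathcal X\subset\mathbb R^3$, a parameter $\theta\in\Theta_0$ and a vector $u$ with $L_n(u)\le1$, such that every policy in $\Pi_n(c)$ has $u^\top\bar G_n(\theta)u\ge\frac1{100}\log\log n$.*

From now on, fix $c\ge\max(c_d,1)$ and define

$$\Lambda_n(\theta)=\inf_{\pi\in\Pi_n(c)}\lambda_{\min}\big(\bar G_n(\theta)\big),\qquad s(\theta)=\liminf_{n\to\infty}\frac{\log\Lambda_n(\theta)}{\log n}.$$

Thus $\Lambda_n(\theta)$ is the best eigenvalue bound that the regret guarantee implies, and $s(\theta)$ is its exponent.

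**Corollary 3.** *Let $\theta\in\Theta_0$.*

*(a) We have*

$$\psi_\theta(n^{-1/2})^2+\log n\ \lesssim\ \Lambda_n(\theta)\ \lesssim\ \psi_\theta(n^{-1/2})^2\log n.$$

*If $\sigma(\theta)\ne0$, then $\psi_\theta(\epsilon)\asymp1+w_\theta(\epsilon)/\epsilon$.*

*(b) If $\sigma(\theta)\neq0$ and $w_\theta(\epsilon)\asymp\operatorname{diam}\operatorname{Cap}_\theta(\epsilon)\asymp\epsilon^{1-s}$ for some $s\in(0,1]$, then $\Lambda_n(\theta)\asymp n^s$.*

*(c) If $\sigma(\theta)=0$ or $\operatorname{diam}\operatorname{Cap}_\theta(\epsilon)\lesssim\epsilon$, then $\Lambda_n(\theta)\asymp\log n$.*

**Examples.** The following rates are verified in Appendix A. Sets are rescaled to lie in the unit ball.

| Action set and parameter | Order of $\Lambda_n(\theta)$ |
|---|---|
| Finite set with a unique optimal arm | $\log n$ |
| Level set of a $C^2$ function $f$, with $x^*$ unique, $\nabla f(x^*)\ne0$, $\nabla^2f(x^*)\succ0$ and $\sigma(\theta)\neq0$ | $\sqrt n$ |
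| $\ell_p$ ball, $1<p<\infty$, no coordinate of $\theta$ zero | $\sqrt n$ |
| $\ell_p$ ball, $1<p<\infty$, $\theta$ on a coordinate axis | $n^{1-1/p}$ |
| Sphere through the origin, with $x^*=0$ | $\log n$ |

**Comparison with Banerjee et al. (2023).** The second row shows that the exponent for their locally convex surfaces is exactly $1/2$ under the stated nondegeneracy conditions. The quality of the ellipsoidal approximation plays no role. By the third row, the slower growth in their $\ell_{10}$ simulation cannot persist for the expected design matrix. The last row has a constant Hessian, so their $\sqrt n$ theorem needs an extra hypothesis such as $\sigma(\theta)\ne0$. That hypothesis holds for centred ellipsoids.

**Comparison with Lattimore and Szepesvári (2017).** Their constraint $\limsup_n\log(n)\|x\|^2_{\bar G_n^{-1}}\le\Delta_\theta(x)^2/2$ concerns a fixed suboptimal arm and a consistent policy. Theorem 1(a) is a finite-time counterpart under a worst-case regret bound. It applies down to gaps of order $R/n$, which is where polynomial growth comes from.

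**Dependence on dimension and horizon.** The lower bound is dimension-free. The constants in the upper bound are polynomial in $d$, and we have not optimised them. The policy in Theorem 1(b) is tuned to $n$ and $\theta$. Restarting it on doubling horizons gives $O(\sqrt n)$ regret at all times and costs at most another factor $O(\log n)$ in the design bound. Section 4 shows that LinUCB comes within polylogarithmic factors at all parameters at once.

### 2.1 Key Technique: Overview

For the lower bound, suppose the cap is wide in direction $u$. Tilting $\theta$ towards $u$ and towards $-u$ then favours opposite ends of the cap, and no arm is good for both tilted parameters. The data must distinguish at least one of them from $\theta$. Using both tilts removes the need to locate the eigenvectors of $\bar G_n$.

For the upper bound, the policy tests whether the parameter equals $\theta$ on successively smaller caps. One test handles a whole range of gaps by weighting each arm by its inverse gap, so $O(\log\log n)$ tests suffice. After a failed test the policy runs a minimax algorithm on the current cap only. This restriction keeps false alarms from adding much to the design matrix. The proofs are in Appendix A.

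## 3 ACTION SPACES OF LIMITED RICHNESS

The $\ell_p$ balls realise every exponent in $(0,1)$, but only at special parameters. We now ask what is possible on a set of parameters of positive Lebesgue measure.

### 3.1 Action Spaces of a Given Dimension

**Theorem 4.** *(a) For any compact action set, let $D=\min\{\dim_H\mathcal X,\,d-1\}$. Then*

$$s(\theta)\le\frac D{D+d-1}\qquad\text{for almost every }\theta\in\Theta_0.$$

*(b) For every $D\in[0,d-1]$, there is a compact action set of Hausdorff dimension $D$ such that*

$$\Lambda_n(\theta)\gtrsim n^{D/(D+d-1)}\qquad\text{for every }\theta\in\Theta_0.$$

For example, a smooth curve of arms in $\mathbb R^d$ cannot force an exponent above $1/d$ on a non-null set of parameters. Conversely, sets of arbitrarily small positive dimension can force polynomial growth everywhere.

The idea behind (a) is that wide caps make the optimal arm move quickly with the parameter, which requires many arms. The difficulty is that a wide cap guarantees movement on only one of two opposite sides of $\theta$. A covering argument shows that it occurs on both sides at almost every $\theta$. The proof is in Appendix B.

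### 3.2 Surfaces Without Curvature

By Alexandrov's theorem, the convex function $\sigma$ has a second-order Taylor expansion at almost every point. Write $\nabla^2\sigma(\theta)$ for its Hessian there. Homogeneity makes its rank at most $d-1$.

**Theorem 5.** *(a) For any compact action set and almost every $\theta\in\Theta_0$, the following holds. If $\sigma(\theta)\ne0$ and $\nabla^2\sigma(\theta)$ has rank $d-1$, then $\Lambda_n(\theta)\asymp\sqrt n$. Otherwise $\Lambda_n(\theta)=o(\sqrt n)$.*

*(b) Let $\mathcal X$ be the $C^1$ boundary of a convex body with the origin in its interior. Then $\Lambda_n(\theta)/\log n\to\infty$ for every $\theta\in\Theta_0$. However, for any function $g(n)\to\infty$, there is such an $\mathcal X$ with*

$$\Lambda_n(\theta)=o\big(g(n)\log n\big)\qquad\text{for almost every }\theta\in\Theta_0 .$$

So no action set improves on the rate of Banerjee et al. (2023) outside a null set of parameters. The proof is in Appendix C.

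## 4 APPLICATIONS

Banerjee et al. (2023) apply their bound to clustering under the assumption that it also holds with high probability. For LinUCB with a doubled confidence radius, we can prove the needed statement directly, up to logarithms, on every action set.

### 4.1 The Design Matrix of LinUCB

Let $W_t=I+V_t$, let $\hat\theta_t$ be the corresponding ridge estimate, and put

$$\beta=\max_{\theta\in\Theta}\|\theta\|+\sqrt{2\log n+d\log(1+n/d)}.$$

Here LinUCB means the policy

$$A_t\in\arg\max_{x\in\mathcal X}\ \langle x,\hat\theta_{t-1}\rangle+2\beta\|x\|_{W_{t-1}^{-1}}.$$

In this section $n\ge2$, and $C$ denotes constants that depend only on $\mathcal X$.

**Proposition 6.** *For every $\theta\in\Theta$, LinUCB has $R_n(\theta)\le C\sqrt n\log n$. With probability at least $1-1/n$, for all $u$,*

$$\frac{\phi_\theta(u,n^{-1/2})^2}{C\log n}-\|u\|^2\ \le\ u^\top V_nu\ \le\ C\,\phi_\theta(u,n^{-1/2})^2\log^2n .$$

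*The upper bound also holds for $\bar G_n(\theta)$.*

Up to logarithms, LinUCB therefore collects the least information that its regret allows, in every direction.

### 4.2 Clustering from Low-Regret Data

Put $r_n(\theta)=1/\psi_\theta(n^{-1/2})$.

**Corollary 7.** *Run LinUCB, and let $\theta\in\Theta_0$.*

*(a) With probability at least $1-1/n$, $\|\hat\theta_n-\theta\|\le Cr_n(\theta)\log n$.*

*(b) For large $n$, there is $\theta'\in\Theta$ at distance $r_n(\theta)/(C\log n)$ from $\theta$ such that the two laws of the data are within total variation distance $1/4$.*

Suppose $N$ agents run LinUCB independently, and let $\eta$ be the largest of their error bounds in (a). If distinct cluster parameters are more than $4\eta$ apart, linking estimates within distance $2\eta$ recovers the clusters with probability at least $1-N/n$. Conversely, by (b), any rule that distinguishes two agents with parameters $(\theta,\theta)$ from two with $(\theta,\theta')$ has error probabilities summing to at least $3/4$.

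The required separation is therefore $r_n$, up to logarithmic factors. It is of order $n^{-1/4}$ on the centred sphere. By Theorem 4(a), on any action set and at almost every parameter, it is at least $n^{-D/(2(D+d-1))-o(1)}$ along a sequence of horizons.

## 5 CONCLUSION

The exploration that low regret requires can be read from the caps of the convex hull of the action set. At typical parameters, its exponent is limited by the dimension of that set, and the rate $\sqrt n$ requires nondegenerate curvature. We have treated $d$ as fixed. The sharp dependence of $\Lambda_n$ on $d$, when the regret budget is near the minimax value, remains open.

## A ARBITRARY ACTION SETS (PROOF OF THEOREM 1 AND ITS CONSEQUENCES)

We drop the subscript $\theta$ when it is fixed. Given $x\in K$, put $t=\epsilon/\max\{\Delta(x),\epsilon\}$. Both $x^*$ and $x^*+t(x-x^*)$ lie in $\operatorname{Cap}(\epsilon)$, so

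$$|\langle x,u\rangle|\le2\max\{\Delta(x),\epsilon\}\,\phi(u,\epsilon).\tag{1}$$

Since caps are nested, it follows that

$$\frac{\epsilon}{\epsilon'}\,\phi(u,\epsilon)\le\phi(u,\epsilon')\le2\phi(u,\epsilon)\qquad(\epsilon\le\epsilon').\tag{2}$$

### A.1 The Lower Bound

Write $\phi=\phi(u,\epsilon)$, and assume $\phi>0$. After changing the sign of $u$ if needed, some $x\in\operatorname{Cap}(\epsilon)$ has $\langle x,u\rangle=\epsilon\phi$.

**Case I: every $y\in\operatorname{Cap}(\epsilon)$ has $\langle y,u\rangle\ge\epsilon\phi/2$.** The expected number of rounds outside the cap is at most $R/\epsilon\le n/12$. Hence $u^\top\bar G_nu\ge n\epsilon^2\phi^2/8$. This suffices, because

$$\log\frac{n\epsilon}{4R}\le\Big(\frac{n\epsilon}{4R}\Big)^2\le n\epsilon^2.$$

**Case II: some $y\in\operatorname{Cap}(\epsilon)$ has $\langle x-y,u\rangle>\epsilon\phi/2$.** Put $v=8u/\phi$ and $\theta_\pm=\theta\pm v$. An arm $a$ in the cap has $|\langle a,v\rangle|\le8\epsilon\le8/9$. For any other arm, (1) gives $|\langle a,v\rangle|\le16\Delta(a)\le32/33$. Thus $\theta_\pm\in\Theta$.

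For every arm $a$,

$$\begin{aligned}\Delta_{\theta_+}(a)+\Delta_{\theta_-}(a)&\ge\langle x-a,\theta+v\rangle+\langle y-a,\theta-v\rangle\\&=2\Delta(a)-\Delta(x)-\Delta(y)+\langle x-y,v\rangle\ \ge\ 2\epsilon .\end{aligned}$$

So at least one of the events $E_\pm=\{\sum_{t\le n}\Delta_{\theta_\pm}(A_t)\ge n\epsilon\}$ always occurs, and one of them has $\mathbb P_\theta$-probability at least $1/2$. Markov's inequality gives $\mathbb P_{\theta_\pm}(E_\pm)\le R/(n\epsilon)$. Lemma 9 now yields

$$\frac{64}{\phi^2}\,u^\top\bar G_nu=\|v\|_{\bar G_n}^2\ge\log\frac{n\epsilon}{4R}.\qquad\blacksquare$$

The regret bound was used only at $\theta$ and $\theta_\pm$. When $\psi(\epsilon)\to\infty$, a regret bound on any fixed neighbourhood of $\theta$ therefore suffices for all small $\epsilon$.

### A.2 The Upper Bound

For $j\ge0$, put

$$\ell_j=(3/2)^j,\qquad\epsilon_j=e^{\ell_j}/\sqrt n,\qquad\mathcal X_j=\mathcal X\cap\operatorname{Cap}_\theta(\epsilon_j),\qquad g_j(x)=\max\{\Delta_\theta(x),\epsilon_j\}.$$

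Let $J$ be the largest index with $\epsilon_J\le1$. It exists because $n\ge8$. Then $\mathcal X_{J+1}=\mathcal X$, and $g_j\le1$ for $j\le J$.

Apply Lemma 10 to $\{x/g_j(x):x\in\mathcal X_{j+1}\}$. It gives a set $B_j\subset\mathcal X_{j+1}$ of at most $d$ arms such that

$$\frac{|\langle x,v\rangle|}{g_j(x)}\le\sum_{b\in B_j}\frac{|\langle b,v\rangle|}{g_j(b)}\qquad(x\in\mathcal X_{j+1},\ v\in\mathbb R^d).\tag{3}$$

**The policy.** Let $M=128d^2(3+\log 2d)$. The following procedure is stopped after $n$ rounds.

1. Run tests $j=J,J-1,\dots,0$ in this order. Test $j$ pulls each $b\in B_j$ exactly $\lceil M\ell_j/g_j(b)^2\rceil$ times. It passes if each of these sample means is within $g_j(b)/(8d)$ of $\langle b,\theta\rangle$.
2. If test $j$ fails, stop testing and run the policy of Lemma 11 on $\mathcal X_{j+1}$.
3. If all tests pass, play $x^*(\theta)$ in the remaining rounds.

Under any parameter, the probability that some sample mean in test $j$ misses its true mean by more than $g_j(b)/(8d)$ is at most

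$$2d\exp\big(-M\ell_j/(128d^2)\big)\le e^{-3\ell_j}.\tag{4}$$

**Regret at an arbitrary $\theta'\in\Theta$.** Call $j\in\{0,\dots,J\}$ *consistent* if $|\langle b,\theta'-\theta\rangle|\le g_j(b)/(4d)$ for all $b\in B_j$. Let $k$ be the largest inconsistent index, or $k=-1$ if there is none.

We claim that for $k\le j\le J$, the set $\mathcal X_{j+1}$ contains a $\theta'$-optimal arm, and all its arms have $\theta'$-gap at most $2\epsilon_{j+1}$. This is clear for $j=J$. Suppose it holds for some $j>k$. By (3), $|\langle x,\theta'-\theta\rangle|\le g_j(x)/4$ on $\mathcal X_{j+1}$. Every $x\in\mathcal X_{j+1}\setminus\mathcal X_j$ then satisfies

$$\langle x^*(\theta)-x,\theta'\rangle\ge\tfrac34\Delta_\theta(x)-\tfrac14\epsilon_j>0 .$$

So a $\theta'$-optimal arm lies in $\mathcal X_j$. The $\theta'$-means of any two arms in $\mathcal X_j$ differ by at most $3\epsilon_j/2$, which proves the claim for $j-1$.

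The regret now has four parts.

- The tests with $j\ge k$ cost at most
$$\sum_j\frac{2dM\ell_j}{\epsilon_j^2}\cdot2\epsilon_{j+1}=4dM\sqrt n\sum_j\ell_je^{-\ell_j/2}\le C_d\sqrt n.$$
- If one of these tests fails, Step 2 costs at most $C_d\sqrt n$, because its arm set contains an optimal arm.
- If $k\ge0$, test $k$ passes with probability at most $e^{-3\ell_k}$, by (4). All later arms lie in $\mathcal X_{k+1}$, so this event costs at most $2n\epsilon_{k+1}e^{-3\ell_k}\le2\sqrt n$.
- If $k=-1$, Step 3 costs at most $2n\epsilon_0=2e\sqrt n$.

Hence the policy belongs to $\Pi_n(c_d)$.

**Design matrix at $\theta$.** Put $\phi_j=\phi(u,\epsilon_j)$. By (1), test $j$ contributes at most $8dM\ell_j\phi_j^2$ to $u^\top\bar G_nu$. By (1) and (4), the rounds after a failure of test $j$ contribute at most

$$e^{-3\ell_j}\cdot4n\epsilon_{j+1}^2\phi_j^2=4\phi_j^2.$$

Step 3 contributes at most $n\epsilon_0^2\phi_0^2=e^2\phi_0^2$. Thus $u^\top\bar G_nu\le C_d\sum_{j=0}^J\ell_j\phi_j^2$.

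Set $\epsilon_{-1}=n^{-1/2}$. Then $\log(\epsilon_j/\epsilon_{j-1})\ge\ell_j/3$, so (2) gives

$$\ell_j\phi_j^2\le12\int_{\epsilon_{j-1}}^{\epsilon_j}\phi(u,\epsilon)^2\,\frac{d\epsilon}\epsilon.$$

Summing over $j$ completes the proof. $\blacksquare$

### A.3 Proof of Proposition 2

**(a)** Put $a=12c/\sqrt n$ and $L=64L_n(u)$, so that $\phi(u,a)^2\le L$. By (2), the intervals $[n^{-1/2},a]$ and $[1/9,1]$ contribute at most $72c^2L$ and $9L$ to the integral. On $[a,1/9]$ we have $\phi(u,\epsilon)^2\le L/\log(\sqrt n\epsilon/4c)$, so this interval contributes at most $L\log\log n$.

**(b)** In this proof, let $\ell_j=10^j$ and $\delta_j=e^{\ell_j}/\sqrt n$. Let $J$ be maximal with $\delta_J\le1/33$. Take $\theta=e_3$, $u=e_1$, and the arms

$$0\qquad\text{and}\qquad x_j=\delta_j\big(\ell_j^{-1/2},\ \ell_j^{-1},\ -1\big),\quad1\le j\le J.$$

They span $\mathbb R^3$ once $J\ge3$.

Let $\epsilon=e^\ell/\sqrt n$ with $\ell\ge1$. Since $e^t/\sqrt t$ increases for $t\ge1$, every arm satisfies $0\le\langle x,e_1\rangle\le(\Delta(x)+\epsilon)/\sqrt\ell$. The same inequalities then hold on $K$. Hence $\phi(e_1,\epsilon)^2\ell\le4$, and $L_n(e_1)\le1$.

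For $2\le j\le J$, put $\theta_j=e_3+2\ell_je_2$. Under $\theta_j$, arm $x_i$ has mean $\delta_i(2\ell_j/\ell_i-1)$. This equals $\delta_j$ for $i=j$, lies in $[-\delta_i,0]$ for $i>j$, and lies in $[0,\delta_j/2]$ for $i<j$. So $\theta_j\in\Theta$, and all arms except $x_j$ have $\theta_j$-gap at least $\delta_j/2$.

Let $t=\lceil ne^{-\ell_j/2}\rceil$, and let $N_i(t)$ count the pulls of $x_i$ up to time $t$. For $E=\{N_j(t)\le t/2\}$, the regret bound gives

$$\mathbb P_\theta(E^c)\le2ce^{-\ell_j/2},\qquad\mathbb P_{\theta_j}(E)\le4ce^{-\ell_j/2}.$$

For $j\ge j_0(c)$, Lemma 9 at time $t$ therefore yields

$$4\ell_j^2\sum_i\mathbb E_\theta[N_i(t)]\,\frac{\delta_i^2}{\ell_i^2}\ \ge\ \frac{\ell_j}2-\log(16c).$$

The terms with $i<j$ total at most $4\ell_j^2t\delta_{j-1}^2\le8\ell_j^2e^{-0.3\ell_j}$. Put $y_i=\mathbb E_\theta[N_i(n)]\delta_i^2/\ell_i$. After enlarging $j_0(c)$, we obtain

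$$\sum_{i\ge j}10^{j-i}y_i\ge\frac1{16}\qquad(j_0\le j\le J).$$

Summing over $j$ gives $e_1^\top\bar G_ne_1=\sum_iy_i\ge\frac9{160}(J-j_0+1)$. Finally, $J\sim\log\log n/\log10$. $\blacksquare$

### A.4 Proof of Corollary 3 and the Examples

**(a)** For the lower bounds, apply Theorem 1(a) with $\epsilon=12c/\sqrt n$ and use (2). Then apply it with $\epsilon=1/9$, where the cap is all of $K$. For the upper bound, apply Theorem 1(b) to a unit vector attaining $\psi(n^{-1/2})$, and use (2).

Now suppose $\sigma(\theta)\ne0$. Let $u\perp\theta$ be a unit vector attaining $w(\epsilon)$, and put $u'=u-\theta\langle x^*,u\rangle/\sigma(\theta)$. Then $\|u'\|\ge1$ and $\langle x^*,u'\rangle=0$. On the cap, $|\langle x,u'\rangle|\le w(\epsilon)+\epsilon/|\sigma(\theta)|$. Hence $\psi(\epsilon)\lesssim1+w(\epsilon)/\epsilon$.

For the converse, write any unit vector as $u=u_\perp+t\theta$ with $u_\perp\perp\theta$, and set $a=|\sigma(\theta)|/(4\|\theta\|)\le1/4$. If $\|u_\perp\|\le a$, then

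$$\epsilon\phi(u,\epsilon)\ge|\langle x^*,u\rangle|\ge3a-a\ge a\,w(\epsilon).$$

Otherwise, $2\epsilon\phi(u,\epsilon)\ge a\,w(\epsilon)-\epsilon/\|\theta\|$. Also $\psi(\epsilon)\ge\psi(1)/2>0$ for $\epsilon\le1$, by (2). Together these give $1+w(\epsilon)/\epsilon\lesssim\psi(\epsilon)$.

**(b) and (c)** The lower bounds follow from (a). For the upper bounds, apply Theorem 1(b) to a unit vector $u\perp x^*$, for which $\phi(u,\epsilon)\le\operatorname{diam}\operatorname{Cap}(\epsilon)/\epsilon$. If $\sigma(\theta)=0$, use instead $\phi(\theta,\epsilon)\le1$. $\blacksquare$

**The examples.** The first and last rows follow from (c).

In the second row, the surface is locally a graph over $\theta^\perp$, and $\nabla f(x^*)$ is parallel to $\theta$. Taylor expansion of $f(x)=f(x^*)$ gives $\Delta(x)\asymp\|x-x^*\|^2$ on the surface near $x^*$. The lower estimate extends to $\mathcal X$ by compactness and uniqueness, and then to $K$ by convexity. The width and diameter of the cap are thus both of order $\sqrt\epsilon$, and (b) applies. This local argument also covers the third row.

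In the fourth row, take $\theta$ along $e_1$. The cap $\{x_1\ge1-t\}$ of the unit $\ell_p$ ball projects onto an $\ell_p$ ball in $e_1^\perp$ of radius $(1-(1-t)^p)^{1/p}\asymp t^{1/p}$. Apply (b) with $s=1-1/p$.

## B THE DIMENSION OF THE ACTION SET (PROOF OF THEOREM 4)

### B.1 A Covering Lemma

Let $\Omega$ be a closed ball in an affine hyperplane of $\mathbb R^d$, and let $|\cdot|$ denote $(d-1)$-dimensional volume. For $\theta\in\Omega$, define

$$S_\theta(\epsilon)=\{\theta'\in\Omega:\Delta_{\theta'}(x^*(\theta))\le\epsilon\}.$$

The function $\theta'\mapsto\Delta_{\theta'}(x^*(\theta))$ is convex, nonnegative and $2$-Lipschitz, and it vanishes at $\theta$. So $S_\theta(\epsilon)$ is a convex body in the hyperplane. For fixed $\epsilon$, its volume is bounded below uniformly in $\theta$.

**Lemma 8.** *Let $\epsilon>0$ and $\tau\in(0,1)$. There is a set $N\subset\Omega$ with $|N|\le C_d\tau|\Omega|$ such that the following holds. If $\theta\in\Omega\setminus N$, $\theta'\in S_\theta(\epsilon)$ and $v=\tau(\theta'-\theta)/d$, then*

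$$\sigma(\theta+v)+\sigma(\theta-v)-2\sigma(\theta)\le8d\epsilon .$$

*Proof.* We use Minkowski's centroid inclusion: a convex body $T\subset\mathbb R^{d-1}$ with centroid $z$ satisfies $-(T-z)\subset(d-1)(T-z)$ (see Schneider, 2014). It implies that

$$T-T\subset d(T-z),\qquad\text{and}\qquad\max_Tf\le d\,f(z)\ \text{ for every affine }f\ge0\text{ on }T.\tag{5}$$

Call $(T+z)/2$ the *core* of $T$. Choose a maximal family of points $\theta_i\in\Omega$ for which the sets $S_{\theta_i}(\epsilon)$ have pairwise disjoint cores. The family is finite. Put $x_i=x^*(\theta_i)$ and $T_i=S_{\theta_i}(4d\epsilon)$. By convexity, $T_i$ lies in the dilate of $S_{\theta_i}(\epsilon)$ by the factor $4d$ about $\theta_i$. Hence

$$\sum_i|T_i|\le(8d)^{d-1}|\Omega|.$$

We claim that every $S_\theta(\epsilon)$ lies in some $T_i$. By maximality, its core shares a point $p$ with the core of some $S_{\theta_i}(\epsilon)$. Consider

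$$f(y)=\epsilon+\Delta_y(x_i)-\Delta_y(x^*(\theta))=\epsilon+\langle x^*(\theta)-x_i,y\rangle .$$

This function is affine, and $f(y)\ge\Delta_y(x_i)\ge0$ on $S_\theta(\epsilon)$. Also $f(p)\le2\epsilon$. Since $p$ lies in the core of $S_\theta(\epsilon)$, the value of $f$ at the centroid of that set is at most $4\epsilon$. By (5), $\Delta_y(x_i)\le f(y)\le4d\epsilon$ on $S_\theta(\epsilon)$, which proves the claim.

Let $z_i$ be the centroid of $T_i$, and put

$$N=\bigcup_i\Big(T_i\setminus\big(z_i+(1-\tau)(T_i-z_i)\big)\Big).$$

Then $|N|\le d\tau(8d)^{d-1}|\Omega|$.

Take $\theta\in\Omega\setminus N$ and $i$ with $S_\theta(\epsilon)\subset T_i$. We have $\theta\in z_i+(1-\tau)(T_i-z_i)$, and (5) gives $\pm v\in\tau(T_i-z_i)$. Thus both $\theta+v$ and $\theta-v$ lie in $T_i$, and

$$\sigma(\theta+v)+\sigma(\theta-v)-2\sigma(\theta)=\Delta_{\theta+v}(x_i)+\Delta_{\theta-v}(x_i)-2\Delta_\theta(x_i)\le8d\epsilon.\qquad\blacksquare$$

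### B.2 Proof of Part (a)

By Corollary 3(a), $s(\theta)=\liminf_n2\log\psi_\theta(n^{-1/2})/\log n$. This is a Borel function, because $\psi_\theta(\epsilon)$ is continuous in $\theta$. It is at most $1$.

Suppose that $E=\{\theta\in\Theta_0:s(\theta)>s\}$ has positive measure for some $s\in(0,1)$. We must show that $s\le D/(D+d-1)$. By Fubini's theorem, $|E\cap H|>0$ for some hyperplane $H$ that misses the origin. Let $\Omega$ be a closed ball in $H$ containing $E\cap H$.

Apply Lemma 8 with $\epsilon=2^{-k}$ and $\tau=k^{-2}$, for each $k\ge2$. By the Borel–Cantelli lemma, almost every $\theta\in E\cap H$ lies in only finitely many of the exceptional sets. Fix such a $\theta$. Corollary 3 shows that $\sigma(\theta)\ne0$, and that for some $s'>s$,

$$w_\theta(\epsilon)\ge\epsilon^{1-s'}\qquad\text{for all small }\epsilon.$$

For any $v=v_\perp+t\theta$ with $v_\perp\perp\theta$,

$$\begin{aligned}\sigma(\theta+v)+\sigma(\theta-v)-2\sigma(\theta)&\ge\max_{x,y\in\operatorname{Cap}_\theta(\epsilon)}\langle x-y,v\rangle-2\epsilon\\&\ge\|v_\perp\|\,w_\theta(\epsilon)-(2+|t|)\epsilon .\end{aligned}$$

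The vectors $v$ in Lemma 8 are bounded and parallel to $H$, while $\theta$ is not parallel to $H$. For them, $\|v_\perp\|\gtrsim\|v\|$ and $|t|\lesssim1$. The lemma therefore gives, for all large $k$,

$$\theta'\in S_\theta(2^{-k})\quad\Longrightarrow\quad\|\theta'-\theta\|\lesssim\frac{k^22^{-k}}{w_\theta(2^{-k})}\lesssim2^{-ks}.$$

Since $\Omega$ is bounded, there is a finite $M_\theta$ such that

$$\|\theta'-\theta\|\le M_\theta\,\Delta_{\theta'}(x^*(\theta))^s\qquad\text{for all }\theta'\in\Omega.$$

Optimality of $x^*(\theta)$ for $\theta$ gives $\Delta_{\theta'}(x^*(\theta))\le\langle x^*(\theta')-x^*(\theta),\theta'-\theta\rangle$. By Cauchy–Schwarz,

$$\|\theta'-\theta\|^{1-s}\le M_\theta\,\|x^*(\theta')-x^*(\theta)\|^s.$$

The constants $M_\theta$ are bounded on some subset $E'\subset E\cap H$ of positive outer measure. On $E'$, the map $x^*$ is injective, and its inverse is Hölder with exponent $s/(1-s)$. Its image lies in $\mathcal X\cap\partial K$, which has dimension at most $D$. Hence

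$$d-1=\dim_HE'\le\frac{1-s}{s}\,D,$$

which is the required inequality. $\blacksquare$

### B.3 A Family of Convex Bodies

For $j\ge1$, put $h_j=2^{-j}$. Let $Z_j$ be a maximal $h_j$-separated subset of the unit sphere, and let $P_j=\operatorname{conv}Z_j$. Each unit vector is within $h_j$ of $Z_j$, so $P_j$ contains the centred ball of radius $1-h_j^2/2$. Consequently, any maximiser $y$ of $\langle\cdot,\theta\rangle$ over $P_j$, for a unit vector $\theta$, satisfies

$$\|y-\theta\|\le h_j.\tag{6}$$

Given positive weights with $\sum_ja_j\le1$, form the Minkowski sum

$$K=\sum_{j\ge1}a_jP_j.\tag{7}$$

This is a convex body in the unit ball, with the origin in its interior.

Call a unit vector $\theta$ *generic* if $\langle\cdot,\theta\rangle$ is injective on each $Z_j$. Almost every unit vector is generic. Its unique maximiser in $K$ is $\sum_ja_jz_j(\theta)$, where $z_j(\theta)$ is its maximiser in $Z_j$.

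### B.4 Proof of Part (b)

For $D=0$ take any finite spanning set, and for $D=d-1$ take the unit sphere. Otherwise put $s=D/(D+d-1)\in(0,1/2)$, and take $a_j$ proportional to $h_j^{1/s-2}$ in (7). Define

$$\mathcal X=\text{the closure of }\Big\{\sum_ja_jz_j(\theta):\theta\text{ generic}\Big\}.$$

The support functions of $\mathcal X$ and $K$ agree on a dense set of directions, so $\operatorname{conv}\mathcal X=K$.

**The caps are wide.** Let $\theta$ be any unit vector. The polytope $P_j$ contains the disc

$$\{y:\|y\|\le1-h_j^2/2,\ \langle y,\theta\rangle=1-h_j^2\},$$

whose radius is at least $h_j/2$. In an optimal point of $K$, replace the point taken from $P_j$ by a point of this disc. The resulting gap is at most $a_jh_j^2$. Thus

$$w_\theta(a_jh_j^2)\ge a_jh_j.$$

By monotonicity in $\epsilon$ and rescaling of $\theta$, we get $w_\theta(\epsilon)\gtrsim\epsilon^{1-s}$ for every $\theta\ne0$. Corollary 3(a) gives $\Lambda_n(\theta)\gtrsim n^s$ throughout $\Theta_0$.

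**The set has dimension $D$.** Cover the sphere by $O(h_J^{-(d-1)})$ balls of radius $h_J$, and consider the generic vectors $\theta$ in one ball.

For $j\le J$, (6) places $z_j(\theta)$ within $2h_j$ of the centre of the ball. This leaves at most $C_d$ candidates in $Z_j$. The tuple $(z_1(\theta),\dots,z_J(\theta))$ is therefore determined by the signs of $O(J)$ linear functions of $\theta$, and so takes $O(J^d)$ values.

For $j>J$, the point $z_j(\theta)$ is within $2h_J$ of the centre. The tail $\sum_{j>J}a_jz_j(\theta)$ thus stays in a ball of radius $2h_J\sum_{j>J}a_j=O(h_J^{1/s-1})$.

It follows that $\mathcal X$ is covered by $O(J^dh_J^{-(d-1)})$ closed balls of radius $O(h_J^{1/s-1})$. Hence

$$\dim_H\mathcal X\le\frac{(d-1)s}{1-s}=D.$$

Part (a) gives the reverse inequality. $\blacksquare$

## C CURVATURE AND SMOOTHNESS (PROOF OF THEOREM 5)

**(a)** The case $\sigma(\theta)=0$ is Corollary 3(c). Otherwise, let $\theta$ be a point of second-order expansion, with Hessian $Q$. Then

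$$b(v):=\Delta_{\theta+v}(x^*)=\tfrac12v^\top Qv+o(\|v\|^2),\qquad Q\succeq0,\qquad Q\theta=0 .$$

Put $q(u,\epsilon)=\max_{x\in\operatorname{Cap}(\epsilon)}\langle x-x^*,u\rangle$. For every $t>0$,

$$q(u,\epsilon)\le\frac{b(tu)+\epsilon}{t},\qquad\text{and}\qquad b(tu)\ge\epsilon\ \Longrightarrow\ q(u,\epsilon)\ge\frac\epsilon t.\tag{8}$$

The first statement follows from $b(tu)\ge t\langle x-x^*,u\rangle-\Delta(x)$. For the second, take $x$ optimal for $\theta+tu$, so that equality holds here. The point $x^*+\frac{\epsilon}{\epsilon+\Delta(x)}(x-x^*)$ lies in the cap and gives the bound.

If $Q$ has rank $d-1$, it is positive definite on $\theta^\perp$. Taking $t$ to be a large constant times $\sqrt\epsilon$ in (8) shows that the width and diameter of the cap are both of order $\sqrt\epsilon$. Corollary 3(b) gives $\Lambda_n(\theta)\asymp\sqrt n$.

If the rank is smaller, $\ker Q$ has dimension at least two, so it contains a unit vector $u\perp x^*$. Apply (8) to $\pm u$ with $t=T\sqrt\epsilon$, where $T$ is arbitrarily large. This gives $\phi(u,\epsilon)^2=o(1/\epsilon)$. Theorem 1(b) then gives $\Lambda_n(\theta)=o(\sqrt n)$.

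**(b)** On a $C^1$ boundary, $\Delta(x)=o(\|x-x^*\|)$ as $x\to x^*$. Hence $w(\epsilon)/\epsilon\to\infty$, and so $\psi(\epsilon)\to\infty$. Theorem 1(a) with $\epsilon=n^{-1/4}$ gives $\Lambda_n(\theta)/\log n\to\infty$.

For the example, take $\mathcal X=\partial K$ with $K$ as in (7). Suppose two unit vectors are outer normals at the same point $\sum_ja_jy_j$, where $y_j\in P_j$. Each $y_j$ maximises both over $P_j$. By (6), the two vectors are within $2h_j$ of each other for every $j$, so they coincide. A convex body with a unique outer unit normal at each boundary point has $C^1$ boundary (Schneider, 2014).

It remains to choose the weights. Let $\operatorname{gap}_j(\theta)$ be the difference between the two largest values of $\langle\cdot,\theta\rangle$ on $Z_j$. Choose decreasing numbers $\gamma_j\in(0,1]$ such that $\operatorname{gap}_j<\gamma_j$ on a set of spherical measure at most $2^{-j}$. By the Borel–Cantelli lemma, for almost every $\theta$ there is $\kappa_\theta>0$ with

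$$\operatorname{gap}_j(\theta)\ge\kappa_\theta\gamma_j\qquad\text{for all }j.$$

Choose increasing positive integers $n_j$ such that $g(n)\ge j/\gamma_j^2$ for all $n\ge n_j$. Put $a_j=2^{-j}n_j^{-1/2}$.

Fix such a $\theta$, and let $z_j$ be its maximiser in $Z_j$. Writing $y\in P_j$ as a convex combination of points of $Z_j$ shows that

$$\|y-z_j\|\le\frac{2\langle z_j-y,\theta\rangle}{\kappa_\theta\gamma_j}.$$

Let $n_J\le n<n_{J+1}$ and $\epsilon\ge n^{-1/2}$. Every $x\in\operatorname{Cap}(\epsilon)$ then satisfies

$$\|x-x^*\|\le\frac{2\epsilon}{\kappa_\theta\gamma_J}+2\sum_{j>J}a_j\le\frac{2\epsilon}{\kappa_\theta\gamma_J}+2\epsilon .$$

Theorem 1(b), applied to a unit vector $u\perp x^*$, gives

$$\Lambda_n(\theta)\lesssim\frac{\log n}{\gamma_J^2}\le\frac{g(n)\log n}{J}.$$

Since $J\to\infty$ with $n$, the proof is complete. $\blacksquare$

## D APPLICATIONS: PROOFS OF RESULTS

*Proof of Proposition 6.* We use two results of Abbasi-Yadkori et al. (2011, Theorem 2 and Lemma 11). With probability at least $1-1/n$, we have $\|\hat\theta_t-\theta\|_{W_t}\le\beta$ for all $t\le n$. Also, on every trajectory,

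$$\sum_{t\le n}\|A_t\|_{W_{t-1}^{-1}}^2\le L:=2d\log(1+n/d).$$

The LinUCB index is convex, so $A_t$ maximises it over $K$. On the confidence event, for every $x\in K$,

$$\Delta(A_t)+\beta\|x\|_{W_{t-1}^{-1}}\le\Delta(x)+3\beta\|A_t\|_{W_{t-1}^{-1}}.\tag{9}$$

Taking $x=x^*$ gives $\sum_t\Delta(A_t)^2\le9\beta^2L$ on this event. Hence $\mathbb E\sum_t\Delta(A_t)^2\le9\beta^2L+4$, and Cauchy–Schwarz gives the regret bound. Both upper bounds on the design follow from (1), which yields

$$u^\top V_nu\le4\phi(u,n^{-1/2})^2\Big(1+\sum_{t\le n}\Delta(A_t)^2\Big).$$

For the lower bound, apply (9) at a round with $\|A_t\|^2_{W_{t-1}^{-1}}\le L/n$. Since $\beta\ge1$ and $W_n\succeq W_{t-1}$, every $x\in\operatorname{Cap}(n^{-1/2})$ has $\|x\|_{W_n^{-1}}\le(1+3\sqrt L)/\sqrt n$. Therefore

$$\phi(u,n^{-1/2})\le(1+3\sqrt L)\,\|u\|_{W_n},\tag{10}$$

which is the claim. $\blacksquare$

*Proof of Corollary 7.* For (a), put $u=\hat\theta_n-\theta$ in (10). For (b), move from $\theta$ by the stated distance along a unit vector attaining $\psi(n^{-1/2})$. The new point lies in $\Theta$ for large $n$, because $r_n(\theta)$ is bounded. By Proposition 6 and Lemma 9, the relative entropy is at most $1/8$ when $C$ is large enough. Pinsker's inequality finishes the proof. $\blacksquare$

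## E TECHNICAL LEMMAS

**Lemma 9 (Change of measure; Kaufmann et al., 2016; Lattimore and Szepesvári, 2017).** *For the laws of the first $t$ rounds of any policy,*

$$\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta'})=\tfrac12\|\theta-\theta'\|^2_{\bar G_t(\theta)}.$$

*If an event $E$ determined by these rounds has $\mathbb P_\theta(E)\ge1/2$ and $\mathbb P_{\theta'}(E)\le q$, then $\|\theta-\theta'\|^2_{\bar G_t(\theta)}\ge\log\frac1{4q}$.*

The second statement follows from data processing and the bound $\mathrm{kl}(p,p')\ge p\log(1/p')-\log2$ on binary relative entropy.

**Lemma 10 (Barycentric spanners; Awerbuch and Kleinberg, 2008).** *Every compact set in $\mathbb R^d$ contains a basis of its span in which all its points have coordinates in $[-1,1]$.*

The last lemma is known. It uses the confidence schedule of Auer and Ortner (2010), and Wang (2026) obtains the sharp dependence on $d$. We include a short proof.

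**Lemma 11 (Elimination).** *For every nonempty compact $\mathcal Y\subset\mathcal X$ and every $n$, some policy on $\mathcal Y$ has regret at most $C_d\sqrt n$ relative to the best arm of $\mathcal Y$, for all $\theta\in\Theta$.*

*Proof.* Passing to a sufficiently fine finite net costs at most $1$ in regret. Run phases with $\rho=1,\frac12,\frac14,\dots$ while $\rho\ge n^{-1/2}$. In each phase, pull each arm of a barycentric spanner of the active set

$$N_\rho=\lceil32d^2\rho^{-2}\log(2dn\rho^2)\rceil$$

times, and extend the sample means linearly. Except with probability $1/(n\rho^2)$, all active means are estimated to within $\rho/4$. Keep the arms whose estimates are within $\rho/2$ of the best. After the last phase, play any surviving arm.

If all earlier phases were accurate, then phase $\rho$ starts with an optimal arm active and all active gaps at most $2\rho$. Its pulls cost at most $2\rho dN_\rho$. A first inaccuracy in this phase costs at most $2\rho n/(n\rho^2)=2/\rho$ in expectation. If no phase is inaccurate, the final rounds cost at most $2\sqrt n$. Summing over the dyadic values of $\rho$ gives $C_d\sqrt n$. $\blacksquare$
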